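# Signed Transport Transforms with Convex Range and the Sign Changes Created by Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Signed Cumulative Distribution Transform (SCDT) turns classes of warped signals into convex sets. Its range is not convex, however, so an average of transformed signals may have no inverse. We study how far this can be repaired for nonzero signed measures on $\mathbb R$ with finite second moment. We construct a homeomorphism onto a convex subset of a Hilbert space that extends the Cumulative Distribution Transform and keeps the convexity and linear separability properties of the SCDT. On signals without atoms the composition property can be kept too. That property rules out a convex range for every homeomorphic transform that admits atoms, and for every transform that is bi-Lipschitz for the SCDT metric.

Our main result is an exact lower bound. Suppose a transform has convex range, is affine along warps, and is bi-Lipschitz for an explicit Wasserstein-type metric on masses, envelopes and sign patterns. Then, for odd $k$ and $m\ge2$, some weighted average of $m$ signals with at most $k$ sign changes has at least $m(k-1)+2$ sign changes. Our construction attains this number. Without the bi-Lipschitz requirement, the optimal number is $k+1$.

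## 1. Introduction

A nonlinear signal transform is most useful when one can operate linearly on the transformed data and then return to a signal. The Cumulative Distribution Transform (CDT) of [12] allows this for positive signals. With a uniform reference, it sends a probability measure to its quantile function. Quantile functions form a convex set, so means and interpolants computed in transform space can always be inverted. A deformation of the time axis acts on the quantile function by composition, which makes many deformation classes convex as well [2].

Aldroubi, Díaz Martín, Medri, Rohde and Thareja [1] extended the CDT to signed measures $\nu=\nu^+-\nu^-$. When both parts are nonzero, their Signed Cumulative Distribution Transform (SCDT) is
$$\nu\longmapsto\big(Q_{\nu^+},\|\nu^+\|,Q_{\nu^-},\|\nu^-\|\big)\in\big(L^2(0,1)\times\mathbb R\big)^2,$$
where $Q_{\nu^\pm}$ is the quantile function of $\nu^\pm/\|\nu^\pm\|$. They identify its range [1, Theorem 2.7]. They also prove composition, convexity and linear separability properties [1, Propositions 3.1 and 3.4, Theorem 3.7], and use the Hilbert norm to define a metric $D_S$ on signals.

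One feature of the CDT is lost. The two quantile functions must describe mutually singular measures, and this condition does not survive averaging. We ask whether another transform can keep the properties established in [1] and also have a convex range, and what this must cost.

### 1.1. Related work

The closest result is due to Li, Rubaiyat and Rohde [11]. Using a signal and its negative, they showed that the range of the SCDT is not convex and that $D_S$ is not geodesic. They also found geodesics within each deformation class. Recent work on the SCDT treats noise and discretization [4, 5].

Other geometries do interpolate between signed signals. The HV geometry studied in [9] has geodesics, which are found by solving a variational problem. The square-root representation of [14] has a linear range, but its deformation classes lie on spheres. We know of no earlier transform of signed signals with both a convex range and the convexity property, and of no lower bounds for such transforms.

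Several of our ingredients are known. Aligning curves by their variation measure is the method of Chakraborty and Panaretos [7]. For finitely many sign changes, our *shape* corresponds to Ronan's *signature* [13]. We encode it by the ordinal dominance (ROC) curve [6] of the positive and negative parts. A second encoding uses Markov's moment problem [10] and canonical moments [8]. Profiles of Young diagrams are used as in [15].

A relative of our main lower bound is the theorem of Amir and Dym [3, Theorem 4.4]. It says that probability measures with at most $N\ge2$ atoms, under a Wasserstein distance, have no bi-Lipschitz embedding into a finite-dimensional space. We need a finer invariant, namely the exact power of the logarithm in local covering numbers.

### 1.2. Contributions

All transforms below are homeomorphisms onto their ranges, and all signals are nonzero with finite second moment.

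1. We construct a transform with convex range that is affine along warps (Theorem 2.3). On signals without atoms, a version of it has the composition property (Theorem 2.2).
2. The composition property and a convex range cannot be combined if atoms are admitted, or if the transform is bi-Lipschitz for $D_S$ (Theorem 3.1).
3. Consider transforms with convex range that are affine along warps and bi-Lipschitz for the metric (5). Among them, ours has the smallest worst-case number of sign changes in an average of $m\ge2$ signals with at most $k$ sign changes, for every odd $k$. That number is $m(k-1)+2$ (Theorem 3.2).
4. If the bi-Lipschitz condition is dropped, the optimal number is $k+1$ for all $k\ge0$ and $m\ge2$ (Theorem 3.3).

Sections 2 and 3 state the results, and Section 4 summarizes them. The proofs are in Section 5 and the Appendix.

## 2. Transforms with Convex Range

Let $\mathcal S$ be the set of nonzero finite signed Borel measures on $\mathbb R$ with $\int x^2\,d|\nu|<\infty$, and write $\|\nu\|=|\nu|(\mathbb R)$. Let $\mathcal S_c$ consist of the signals without atoms and $\mathcal S^\pm$ of those with $\nu^+\ne0\ne\nu^-$. Put $\mathcal S_c^\pm=\mathcal S_c\cap\mathcal S^\pm$.

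We write $\nu_n\to\nu$ if $\int\varphi\,d\nu_n^\pm\to\int\varphi\,d\nu^\pm$ for all continuous $\varphi$ of at most quadratic growth. For probability measures this is Wasserstein-2 convergence [16, Theorem 7.12], that is, $L^2$ convergence of quantile functions. On $\mathcal S^\pm$ it is therefore convergence in $D_S$.

A *warp* is an increasing homeomorphism $g$ of $\mathbb R$. It acts on signals by the push-forward $g_\#\nu$. The relation $F_\eta=F_\nu\circ h$ between cumulations used in [1] means $\eta=g_\#\nu$ with $g=h^{-1}$.

**Definition 2.1.** A *transform* on one of these four sets of signals is a homeomorphism $\Phi$ onto a subset of a normed space.

- $\Phi$ is *linearizing* if, for every $\nu$, the map $g\mapsto\Phi(g_\#\nu)$ is affine on the convex set of Lipschitz warps.
- $\Phi$ has the *composition property* if $\Phi(\nu)=(f_\nu,r_\nu)\in L^2(\mu_0)\times V$, for a finite measure space $(\Omega,\mu_0)$ and a normed space $V$, and $\Phi(g_\#\nu)=(g\circ f_\nu,r_\nu)$ for all Lipschitz warps $g$.

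The second property implies the first. The SCDT on $\mathcal S^\pm$ has it, with $\Omega$ consisting of two copies of $(0,1)$. Our constructions satisfy the corresponding identities for all warps with $g_\#\nu\in\mathcal S$.

### 2.1. Envelopes and shapes

Let $\mathcal N$ be the set of non-decreasing functions in $L^2(0,1)$, and $\mathcal N_s$ the subset of strictly increasing ones. Let $\mathcal E$ be the set of measurable functions $(0,1)\to\{-1,1\}$, up to null sets.

The *envelope* $Q_\nu\in\mathcal N$ of a signal is the quantile function of $|\nu|/\|\nu\|$. Its *shape* is $\sigma_\nu=\frac{d\nu}{d|\nu|}\circ Q_\nu\in\mathcal E$. Then
$$\nu=\|\nu\|\,(Q_\nu)_\#(\sigma_\nu\,du),\qquad Q_{g_\#\nu}=g\circ Q_\nu,\qquad\sigma_{g_\#\nu}=\sigma_\nu.\tag{1}$$

If $\sigma\in\mathcal E$ is a step function, let $Z(\sigma)$ be its number of sign changes, and call its maximal intervals of constancy *lobes*. Otherwise let $Z(\sigma)=\infty$. Put $Z(\nu)=Z(\sigma_\nu)$ and $\mathcal E_k=\{\sigma:Z(\sigma)\le k\}$.

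For $\sigma\in\mathcal E$ define
$$P_\sigma(u)=|\{v<u:\sigma(v)=1\}|,\qquad N_\sigma(u)=u-P_\sigma(u),\qquad\theta_\sigma=P_\sigma(1).$$
We compare shapes by the metric
$$d(\sigma,\tau)=|\theta_\sigma-\theta_\tau|+\int_0^1|P_\sigma-P_\tau|\,du.\tag{2}$$
When $\theta_\sigma=\theta_\tau$, this is the Wasserstein-1 distance between the positive parts of $\sigma\,du$ and $\tau\,du$.

### 2.2. Transform for signals without atoms

The curve $u\mapsto(P_\sigma(u),N_\sigma(u))$ plots accumulated negative mass against accumulated positive mass. It is the completed graph of the non-decreasing function
$$R_\sigma(p)=P_\sigma^\dagger(p)-p,\qquad P_\sigma^\dagger(p)=\inf\{u:P_\sigma(u)>p\},\qquad0<p<\theta_\sigma.$$
For $0<v<1$ set $\psi_\sigma(v)=\theta_\sigma R_\sigma(\theta_\sigma v)$, with $\psi_\sigma=0$ if $\theta_\sigma=0$. Let $\Psi(\sigma)=(\theta_\sigma,\psi_\sigma)$.

In these coordinates, mutual singularity of the positive and negative parts becomes the linear condition $\psi'=0$ a.e. Indeed, Lemma 5.2 shows that $\Psi$ is a bijection onto
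$$\mathcal K=\{(\theta,\psi):\ 0\le\theta\le1,\ \ \psi\text{ non-decreasing},\ \ \psi'=0\text{ a.e.},\ \ 0\le\psi\le\theta(1-\theta)\}.$$
This set is convex because $\theta(1-\theta)$ is concave. Define
$$\mathbb U_0(\nu)=\big(Q_\nu,\|\nu\|,\Psi(\sigma_\nu)\big)\in V_p:=L^2(0,1)\times\mathbb R\times\big(\mathbb R\times L^p(0,1)\big),\qquad p\in\{1,2\}.$$
The space $V_2$ is a Hilbert space. The choice of $p$ affects neither the averages nor the topology of the range.

**Theorem 2.2.** *The map $\mathbb U_0$ is a transform on $\mathcal S_c$ with the composition property. Its range is the convex set $\mathcal N_s\times(0,\infty)\times\mathcal K$, and its inverse is $(Q,M,z)\mapsto M\,Q_\#(\Psi^{-1}(z)\,du)$.*

**Example 1.** Let $\nu$ have density $1_{(-1,0)}-1_{(0,1)}$. The SCDT midpoint of $\nu$ and $-\nu$ is not in the range of the SCDT [11]. Under $\mathbb U_0$ the two signals differ only in $\psi$, which equals $0$ and $1/4$ respectively. The point $\psi=t/4$ corresponds to the density equal to $1$ on $(t-1,t)$ and to $-1$ on the rest of $(-1,1)$. The positive lobe slides across the interval, and for $0<t<1$ there are two sign changes.

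### 2.3. Transform for arbitrary signals

An atom produces a flat piece of the envelope, and an averaged shape may change sign on that piece. A strictly concave correction prevents this. Let $e(u)=u$ and
$$b(\theta,\psi)=\theta(1-\theta)-\|\psi\|_{L^2}^2,$$
so that $0\le b\le1/4$ on $\mathcal K$. For $\gamma>0$ define
$$\mathbb U_\gamma(\nu)=\big(Q_\nu-\gamma\,b(z)\,e,\ \|\nu\|,\ z\big),\qquad z=\Psi(\sigma_\nu).\tag{3}$$

**Theorem 2.3.** *For every $\gamma>0$, the map $\mathbb U_\gamma$ is a linearizing transform on $\mathcal S$ with convex range. On positive signals it equals $(Q_\nu,\|\nu\|,1,0)$. Its inverse is*
$$(f,M,z)\longmapsto M\,\big(f+\gamma b(z)e\big)_\#\big(\Psi^{-1}(z)\,du\big).\tag{4}$$

**Corollary 2.4.** *Fix $\gamma>0$.*

1. *The distance $\|\mathbb U_\gamma(\nu)-\mathbb U_\gamma(\eta)\|_{V_2}$ is a geodesic metric on $\mathcal S$. It equals the Wasserstein-2 distance on probability measures, and it induces the topology of $D_S$ on $\mathcal S^\pm$.*
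2. *If $G$ is a convex set of warps and the class $\{g_\#\nu:g\in G\}$ lies in $\mathcal S$, then its image under $\mathbb U_\gamma$ is convex. Finite sets drawn from two disjoint classes of this kind have linearly separable images.*

**Remark 2.5.** The range of a linearizing transform is never closed. Take $\nu\in\mathcal S_c^\pm$ and $g_t(x)=tx$. Then $\Phi((g_t)_\#\nu)$ is affine in $t$, so it converges as $t\to0$. The signals themselves have no limit, since their positive and negative parts both concentrate at $0$.

## 3. Lower Bounds

### 3.1. The composition property

The correction in (3) can be made arbitrarily small, but it spoils the exact composition property. Also, Corollary 2.4 retains only the topology of $D_S$. The next theorem shows what a transform with the exact composition property must give up.

**Theorem 3.1.** *Let $\Phi$ be a transform with the composition property.*

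1. *Suppose its domain is $\mathcal S$ or $\mathcal S^\pm$. If $\nu_0,\nu_1$ are finitely supported and $Z(\nu_0)\ne Z(\nu_1)$, then the segment from $\Phi(\nu_0)$ to $\Phi(\nu_1)$ leaves the range. In particular, the range is not a finite union of convex sets.*
2. *Suppose its domain is $\mathcal S_c^\pm$ and it is bi-Lipschitz for $D_S$. Then its range is not convex.*

### 3.2. Sign changes of averages

Let $\Phi$ be a transform with convex range. An *average* of $\nu_1,\dots,\nu_m$ is a signal $\Phi^{-1}(\sum_i\alpha_i\Phi(\nu_i))$ with $\alpha_i\ge0$ and $\sum_i\alpha_i=1$. One would like an average to oscillate no more than the data. To measure this, let
$$Z_\Phi(m,k)=\sup\{Z(\nu):\ \nu\text{ is an average of }m\text{ signals with at most }k\text{ sign changes each}\}.$$

Call $\Phi$ *stable* if it is bi-Lipschitz for the metric
$$\rho(\nu,\eta)=\|Q_\nu-Q_\eta\|_{L^2}+\big|\|\nu\|-\|\eta\|\big|+d(\sigma_\nu,\sigma_\eta).\tag{5}$$
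The first two terms are equivalent to the metric of [1] between $|\nu|$ and $|\eta|$. The last term compares the signs once the envelopes have been aligned.

**Theorem 3.2.** *Let $k\ge1$ be odd and $m\ge2$. Every stable linearizing transform $\Phi$ on $\mathcal S$ or $\mathcal S_c$ with convex range satisfies*
$$Z_\Phi(m,k)\ge m(k-1)+2.$$
*As maps into $V_1$, the transforms $\mathbb U_0$ on $\mathcal S_c$ and $\mathbb U_\gamma$ on $\mathcal S$ are stable. They attain equality for all such $m$ and $k$.*

The bound does not depend on the target space or on the bi-Lipschitz constants. Its proof counts how many sets of diameter $\varepsilon$ are needed to cover a ball of radius $O(\varepsilon)$ in $\mathcal E_n$. Each pair of sign changes left unused at the center contributes at most one factor $\log(1/\varepsilon)$. Averaging with a fixed signal is bi-Lipschitz, so it must leave room for all of these factors.

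The growth in $m$ is caused by stability alone.

**Theorem 3.3.** *Every transform $\Phi$ on $\mathcal S$ or $\mathcal S_c$ with convex range satisfies $Z_\Phi(m,k)\ge k+1$ for all $k\ge0$ and $m\ge2$. There is a linearizing transform of $\mathcal S$ onto a convex subset of a Hilbert space that attains equality for all such $m$ and $k$.*

For example, consider averages of $100$ signals with at most five sign changes. The optimal worst case is $402$ sign changes under the hypotheses of Theorem 3.2, and $6$ without stability.

## 4. Summary and Conclusions

The bijection of [1] can be replaced, on $\mathcal S$, by one with a convex range without losing the convexity and linear separability properties. The range cannot also be closed. Keeping the exact composition property requires giving up both atoms and bi-Lipschitz equivalence with $D_S$. Averaging must create sign changes, and Theorems 3.2 and 3.3 give the optimal counts with and without stability.

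The stable count is exact only for odd $k$. For even $k\ge2$, monotonicity in $k$ and formula (7) below place it between $m(k-2)+2$ and $mk+2$. We also leave open whether a linearizing transform with convex range, but without the composition property, can be bi-Lipschitz for $D_S$.

## 5. Proofs of results

### 5.1. Proofs for Section 2

The functions $P_\sigma$ are 1-Lipschitz, so $d$-convergence is weak\* convergence in $L^\infty$. On $\mathcal E$ it is also $L^1$ convergence, because $\|\sigma-\tau\|_{L^1}=1-\int\sigma\tau$.

Call $(Q,\sigma)\in\mathcal N\times\mathcal E$ *compatible* if $\sigma$ is a.e. constant on every interval on which $Q$ is constant.

**Lemma 5.1.** *The map $\nu\mapsto(Q_\nu,\|\nu\|,\sigma_\nu)$ is a homeomorphism from $\mathcal S$ onto the set of triples $(Q,M,\sigma)$ with $M>0$ and $(Q,\sigma)$ compatible. It maps $\mathcal S_c$ onto $\mathcal N_s\times(0,\infty)\times\mathcal E$.*

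*Proof.* Let $F$ be the distribution function of $Q_\#du$. The atoms of this measure are the values of $Q$ on its flat intervals, and $F(Q(u))=u$ whenever $Q(u)$ is not an atom. Hence $(Q,\sigma)$ is compatible exactly when $\sigma=s\circ Q$ a.e. for a Borel function $s:\mathbb R\to\{-1,1\}$. In that case $M\,Q_\#(\sigma\,du)=s\cdot M\,Q_\#du$ has envelope $Q$, mass $M$ and shape $\sigma$. With (1), this proves the bijection and the last assertion.

If the triples converge, then $\varphi\circ Q_n\to\varphi\circ Q$ in $L^1$ for each continuous $\varphi$ of at most quadratic growth. Since
$$\int\varphi\,d\nu_n^\pm=M_n\int_0^1\varphi(Q_n)\,\frac{1\pm\sigma_n}2\,du,$$
the signals converge.

Conversely, let $\nu_n\to\nu$. Then $M_n\to M$ and $Q_n\to Q$ in $L^2$. Any weak\* limit point $\tau$ of $(\sigma_n)$ satisfies $|\tau|\le1$ and $Q_\#(\tau\,du)=Q_\#(\sigma\,du)$. Integrating $s$ against both measures gives $\int\sigma\tau=1$, so $\tau=\sigma$. ∎

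**Lemma 5.2.** *The map $\Psi:\mathcal E\to\mathcal K$ is a bijection, and*
$$\tfrac13\,d(\sigma,\tau)\le|\theta_\sigma-\theta_\tau|+\|\psi_\sigma-\psi_\tau\|_{L^1}\le3\,d(\sigma,\tau).\tag{6}$$
*Moreover, $Z(\sigma)<\infty$ exactly when $\psi_\sigma$ is a step function. If it has $J$ jumps in $(0,1)$, then*
$$2J\le Z(\sigma)\le2J+2.\tag{7}$$

*Proof.* For $\theta\in\{0,1\}$ there is one shape and one point of $\mathcal K$. Fix $0<\theta<1$. A monotone curve from $(0,0)$ to $(\theta,1-\theta)$ has two descriptions:

- as $u\mapsto(P(u),u-P(u))$, where $P$ is Lipschitz with $0\le P'\le1$, $P(0)=0$ and $P(1)=\theta$;
- as the completed graph of a non-decreasing function $R:(0,\theta)\to[0,1-\theta]$.

They are related by $R(p)=P^\dagger(p)-p$. We have $P(P^\dagger(p))=p$, and $P^\dagger$ pushes Lebesgue measure on $(0,\theta)$ to $P'\,du$. The chain rule therefore applies for a.e. $p$ and gives
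$$P'(P^\dagger(p))\,\big(1+R'(p)\big)=1.$$
Thus $R'=0$ a.e. exactly when $P'=1$ a.e. with respect to $P'\,du$. This is equivalent to $P'\in\{0,1\}$ a.e., which proves the bijection.

For (6), let $\theta=\theta_\sigma\le\theta'=\theta_\tau$ and $I=\int_0^\theta|R_\sigma-R_\tau|$. Computing the area between the graphs of $P_\sigma$ and $P_\tau$ by horizontal slices gives
$$0\le\|P_\sigma-P_\tau\|_{L^1}-I\le\theta'-\theta.$$
Since $R_\tau$ is non-negative and non-decreasing,
$$\big|\|\psi_\sigma-\psi_\tau\|_{L^1}-I\big|\le\int_0^1\big(\theta'R_\tau(\theta'v)-\theta R_\tau(\theta v)\big)\,dv=\int_\theta^{\theta'}R_\tau\le\theta'-\theta.$$
So $\|\psi_\sigma-\psi_\tau\|_{L^1}$ and $\|P_\sigma-P_\tau\|_{L^1}$ differ by at most $2(\theta'-\theta)$, and (6) follows.

Finally, positive and negative lobes are the horizontal and vertical segments of the curve. Each jump of $\psi_\sigma$ is a negative lobe between two positive ones, and it accounts for two sign changes. An initial or a final negative lobe accounts for at most one. This gives (7). ∎

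*Proof of Theorem 2.2.* Combine Lemmas 5.1 and 5.2 with (1). The $L^1$ and $L^2$ topologies agree on the functions $\psi$, since these are uniformly bounded. ∎

*Proof of Theorem 2.3.* The function $b$ is Lipschitz on $\mathcal K\subset\mathbb R\times L^1$. So the two lemmas show that $\mathbb U_\gamma$ is a homeomorphism onto its range, with inverse (4). It is linearizing by (1). A positive signal has $z=(1,0)$ and $b(z)=0$.

For convexity, take signals $\nu_i$ and weights $\alpha_i>0$ with sum one. Put $z_i=\Psi(\sigma_{\nu_i})$, $z=\sum\alpha_iz_i\in\mathcal K$ and $M=\sum\alpha_i\|\nu_i\|$. Then $\sum\alpha_i\mathbb U_\gamma(\nu_i)=(Q-\gamma b(z)e,M,z)$, where
$$Q=\sum_i\alpha_iQ_{\nu_i}+\gamma\Big(\sum_i\alpha_i\|z_i-z\|_{\mathbb R\times L^2}^2\Big)e.\tag{8}$$
By Lemma 5.1, it suffices to show that $(Q,\Psi^{-1}(z))$ is compatible.

If the $z_i$ are not all equal, then $Q$ is strictly increasing and there is nothing to check. If they are equal, then $\Psi^{-1}(z)=\sigma_{\nu_1}$. On any interval where $Q$ is constant, $Q_{\nu_1}$ is constant too, and hence so is $\sigma_{\nu_1}$. ∎

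*Proof of Corollary 2.4.* Segments in a convex subset of a Hilbert space are geodesics, and the Wasserstein-2 distance is the $L^2$ distance between quantile functions. With Theorem 2.3 this gives the first part.

The image of a class is an affine image of $G$, so it is convex. By injectivity, finite subsets of two disjoint classes have images with disjoint compact convex hulls. These are strictly separated by a hyperplane. ∎

### 5.2. Proof of Theorem 3.1

*Part 1.* We first show that the support of $\nu$ is the essential range of $f_\nu$. Given a bounded open interval $J$, choose a Lipschitz warp with $g(x)>x$ on $J$ and $g(x)=x$ elsewhere. If $g_\#\nu=\nu$, then $g_\#|\nu|=|\nu|$, so $\int(g(x)-x)\,d|\nu|=0$. Since $\Phi$ is injective, we obtain
$$|\nu|(J)=0\iff g_\#\nu=\nu\iff g\circ f_\nu=f_\nu\iff\mu_0(f_\nu\in J)=0,$$
which proves the claim.

Suppose the segment lies in the range, and let $\nu_t$ be the corresponding continuous path of signals. The functions $f_{\nu_0}$ and $f_{\nu_1}$ take finitely many values. So all the $f_{\nu_t}$ are constant on the cells of one finite partition of $\Omega$, and the cells have measure at least some $c>0$. Consequently each $\nu_t$ is supported on a bounded number of points, and $\mu_0(f_{\nu_t}=x)\ge c$ for each of its atoms $x$.

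Let $t_n\to t$. After passing to a subsequence, each $\nu_{t_n}$ has exactly $l$ atoms, with weights $a_1^n,\dots,a_l^n$ from left to right, and $a_i^n\to a_i$. A piecewise linear warp carries $\nu_{t_n}$ to $\eta_n=\sum_ia_i^n\delta_i$. The signal $\eta=\sum_ia_i\delta_i$ lies in the domain because $\|\eta^\pm\|=\|\nu_t^\pm\|$, and $\eta_n\to\eta$.

Now $f_{\eta_n}\to f_\eta$ in $L^2$ and $\mu_0(f_{\eta_n}=i)\ge c$. So each $i$ lies in the essential range of $f_\eta$, which forces $a_i\ne0$. Hence $Z(\nu_{t_n})=Z(\eta_n)=Z(\eta)$ for large $n$. By Lemma 5.1,
$$\sigma_\eta=\lim\sigma_{\eta_n}=\lim\sigma_{\nu_{t_n}}=\sigma_{\nu_t},$$
so $Z(\eta)=Z(\nu_t)$. Thus $t\mapsto Z(\nu_t)$ is continuous, and therefore constant.

The last assertion follows because $Z$ takes infinitely many values on finitely supported signals.

*Part 2.* Suppose the range is convex. Apply the bi-Lipschitz inequalities to the dilates of $\nu$ and $\eta$ by a factor $t$, and let $t\to0$. This shows that $r_\nu=r_\eta$ exactly when $\|\nu^\pm\|=\|\eta^\pm\|$. Hence the functions $f_\nu$ with $\|\nu^+\|=\|\nu^-\|=1$ form a convex set.

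The corresponding pairs $(\nu^+,\nu^-)$ are dense in $\mathcal P_2\times\mathcal P_2$, where $\mathcal P_2$ is the Wasserstein-2 space over $\mathbb R$. By completeness, $f$ extends to a bi-Lipschitz map of $\mathcal P_2\times\mathcal P_2$ onto a closed convex set $\mathcal D\subset L^2(\mu_0)$. The identity
$$f(g_\#\alpha,g_\#\beta)=g\circ f(\alpha,\beta)$$
extends by continuity to all pairs and all non-decreasing Lipschitz $g$. By bounded pointwise convergence it also holds for $g=1_{(x,\infty)}$. In particular, $\mathcal D$ is a convex cone.

For $z\in[0,1]^2$, consider the pair of measures on $\{0,1\}$ whose means are the coordinates of $z$. It is fixed by $g=1_{(0,\infty)}$, so its image under $f$ is the indicator of a set $A(z)$. All sets are taken modulo null sets. The map $A$ is injective, and constant maps $g$ show that $A(1,1)=\Omega$. For every pair,
$$\{f(\alpha,\beta)>x\}=A\big(\alpha((x,\infty)),\beta((x,\infty))\big).\tag{9}$$
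Applying (9) to pairs supported on three points shows that $A$ is increasing for the coordinatewise order.

Next apply (9) to $1_{A(z)}+1_{A(z')}\in\mathcal D$ at $x=1$ and $x=0$. We obtain $z_1\le z_0$ with
$$A(z)\cap A(z')=A(z_1),\qquad A(z)\cup A(z')=A(z_0).$$
If $A(z)\subset A(z')$, injectivity gives $z=z_1\le z_0=z'$. So $A$ is an order isomorphism onto a family closed under intersections and unions. It therefore carries minima to intersections and maxima to unions.

Put $\Omega_1=A(1,0)$ and $\Omega_2=A(0,1)$. These sets cover $\Omega$, and
$$A(p,q)\cap\Omega_1=A(p,0),\qquad A(p,q)\cap\Omega_2=A(0,q).$$
By (9), $f(\alpha,\beta)$ depends only on $\alpha$ on $\Omega_1$, and only on $\beta$ on $\Omega_2$.

We finish with an example of the type used in [11]. Let $\alpha_i$ be uniform on $[i,i+1]$, so that $f(\alpha_i,\alpha_i)=f(\alpha_0,\alpha_0)+i$. Checking on $\Omega_1$ and $\Omega_2$ separately gives
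$$\tfrac12f(\alpha_0,\alpha_2)+\tfrac12f(\alpha_2,\alpha_0)=f(\alpha_1,\alpha_1).$$
By convexity, the left side is the image of a mutually singular pair. This contradicts the injectivity of the extension. ∎

### 5.3. Proof of Theorem 3.2

We begin with two lemmas on the local size of $\mathcal E_n$.

A *diagram* is a finite, possibly empty, union $Y$ of rectangles $[0,x]\times[0,y]\subset[0,1]^2$. Its *profile* is the 1-Lipschitz function
$$G_Y(v)=\max\Big(0,\ v,\ \max_{(x,y)\in Y}\min(x,v+y)\Big).$$
For $h>\max(0,v)$, we have $h\le G_Y(v)$ exactly when $(h,h-v)\in Y$. Hence
$$\int_{\mathbb R}|G_Y-G_{Y'}|=|Y\triangle Y'|.\tag{10}$$
Let $\sigma_*$ be the shape equal to $-1$ on $(0,\frac12)$ and to $1$ on $(\frac12,1)$.

**Lemma 5.3.** *Let $1\le j\le L$ and $\varepsilon_L=4^{-L-1}$. There are $\binom Lj$ shapes in $\mathcal E_{2j+1}$ that lie within $j\varepsilon_L$ of $\sigma_*$ and have mutual distances at least $\varepsilon_L$.*

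*Proof.* For a diagram $Y\subset[0,\frac12]^2$, the function $P(u)=G_Y(u-\frac12)$ has slopes $0$ and $1$, with $P(0)=0$ and $P(1)=\frac12$. It defines a shape $\sigma_Y$. We have $\sigma_\emptyset=\sigma_*$, and $d(\sigma_Y,\sigma_{Y'})=|Y\triangle Y'|$ by (10). If $Y$ is a union of $j$ rectangles, then $P$ has at most $j$ concave corners, so $Z(\sigma_Y)\le2j+1$.

Take all unions of $j$ of the rectangles
$$[0,4^{-l}]\times[0,4^{l-L-1}],\qquad1\le l\le L.$$
Each rectangle has area $\varepsilon_L$. The part of the $l$-th rectangle with $x>4^{-l-1}$ and $y>4^{l-L-2}$ has area $\frac9{16}\varepsilon_L$ and meets none of the others. Two different unions differ in at least two such parts. ∎

**Lemma 5.4.** *Let $\sigma_0\in\mathcal E_n$ have exactly $a\ge1$ sign changes, and let $\lambda>0$. For all small $\varepsilon>0$, the set $\{\sigma\in\mathcal E_n:d(\sigma,\sigma_0)\le\lambda\varepsilon\}$ can be covered by at most*
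$$C\big(\log(1/\varepsilon)\big)^{\lfloor(n-a)/2\rfloor}$$
*sets of diameter at most $\varepsilon$, where $C$ does not depend on $\varepsilon$.*

*Proof.* Constants may depend on $\sigma_0$, $n$ and $\lambda$. Let $\sigma$ belong to the set, and write $P,N$ and $P_0,N_0$ for the functions associated with $\sigma$ and $\sigma_0$.

*Step 1: localization.* Cut $[0,1]$ at the midpoints of the $a-1$ inner lobes of $\sigma_0$. Each of the resulting intervals $I_1,\dots,I_a$ contains exactly one sign change of $\sigma_0$.

The function $P-P_0$ is monotone on each lobe of $\sigma_0$, because its derivative is $(\sigma-\sigma_0)/2$. Its $L^1$ norm is at most $\lambda\varepsilon$. So at the midpoint of a lobe of length $\ell$ it has modulus at most $2\lambda\varepsilon/\ell$. It vanishes at $0$ and has modulus at most $\lambda\varepsilon$ at $1$. Thus
$$|P-P_0|=|N-N_0|\le C_1\varepsilon\quad\text{at the endpoints of every }I_i.\tag{11}$$
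For small $\varepsilon$, each sign of $\sigma$ therefore occupies measure at least some $c>0$ in each $I_i$. If $n_i$ counts the sign changes of $\sigma$ in the interior of $I_i$, then $n_i\ge1$ and $\sum n_i\le n$.

*Step 2: a diagram for each interval.* Fix $I=I_i=[s,t]$. Negating all shapes exchanges $P$ and $N$ and preserves $|P_\sigma-P_\tau|$. So we may assume that $\sigma_0$ passes from $-1$ to $1$ on $I$.

Call a point $u\in(s,t)$ a *peak* if $\sigma$ passes from $1$ to $-1$ there. Let $Y$ be the union, over all peaks $u$, of the rectangles with sides
$$x_u=P(u)-P(s),\qquad y_u=N(t)-N(u).$$
We claim that
$$P(v)=P(s)+G_Y\big(v-P(s)-N(t)\big),\qquad v\in I.\tag{12}$$
The right side is the maximum of $\min(P(u),v-N(u))$ as $u$ runs over $s$, $t$ and the peaks. Each term is at most $P(v)$, since $P$ and $N$ are non-decreasing. If $v$ lies in a positive lobe of $\sigma|_I$, equality holds when $u$ is the right endpoint of that lobe. If $v$ lies in a negative lobe, it holds when $u$ is the left endpoint. This proves (12).

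As $v$ runs over $I$, the argument of $G_Y$ in (12) covers every interval $[-y_u,x_u]$. Outside these intervals $G_Y=G_\emptyset$. Hence, by (10),
$$|Y|=\int_I\big(P(v)-\max(P(s),v-N(t))\big)\,dv.$$
On $I$ we have $P_0(v)=\max(P_0(s),v-N_0(t))$. Together with (11), this gives $|Y|\le C_2\varepsilon$.

*Step 3: rounding.* Fix $0<\delta<\frac12$. Discard the rectangles of area less than $\delta\varepsilon$. Round both sides of each remaining rectangle down to a power of $1-\delta$. This changes $Y$ by an area of at most $n(1+2C_2)\delta\varepsilon$.

A remaining rectangle has sides in $[\delta\varepsilon,1]$ and area in $[\delta\varepsilon,C_2\varepsilon]$. So one rounded side has $O(\log(1/\varepsilon))$ possible values, and once it is fixed the other has $O(1)$.

If the peak $u$ is the first sign change in $I$, then $y_u=N(t)-N(s)\ge c$. If it is the last, then $x_u=P(t)-P(s)\ge c$. In either case the rounded rectangle has only $O(1)$ possible values. Sign changes alternate in type, so there are at most $\lfloor(n_i-1)/2\rfloor$ other peaks.

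*Step 4: counting.* Assign to $\sigma$ a record consisting of:

- the numbers $n_i$;
- the values of $P-P_0$ at the endpoints of the $I_i$, rounded down to multiples of $\delta\varepsilon$;
- the rounded diagrams.

Since $\sum_i\lfloor(n_i-1)/2\rfloor\le\lfloor(n-a)/2\rfloor$, the number of records satisfies the stated bound for each fixed $\delta$. By (10) and (12), two shapes with the same record are at distance at most $C_3\delta\varepsilon$, where $C_3$ is independent of $\delta$. Choose $\delta\le1/C_3$. ∎

The next lemma removes the envelope from the problem. Let $\mathcal F=(0,\infty)\times\mathcal E$, with the metric $|M-M'|+d(\sigma,\sigma')$. Put $Z(M,\sigma)=Z(\sigma)$ and $\mathcal F_k=(0,\infty)\times\mathcal E_k$.

**Lemma 5.5.** *Let $\Phi$ be a stable linearizing transform on $\mathcal S$ or $\mathcal S_c$. There are a linear map $\pi$ into a normed space and a bi-Lipschitz embedding $\Lambda$ of $\mathcal F$ into that space such that $\pi\Phi(\nu)=\Lambda(\|\nu\|,\sigma_\nu)$ for all $\nu$.*

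*Proof.* For $Q\in\mathcal N_s$ and $\xi=(M,\sigma)\in\mathcal F$, write $\Phi(Q,\xi)$ for the transform of the corresponding signal. Apply the linearizing property to $M\sigma\,du$. It shows that $\Phi(\cdot,\xi)$ is affine on the restrictions to $(0,1)$ of Lipschitz warps. These are dense in $\mathcal N_s$, so $\Phi(\cdot,\xi)$ is affine on $\mathcal N_s$.

For fixed $\xi,\xi'$, the difference $D(Q)=\Phi(Q,\xi)-\Phi(Q,\xi')$ is affine, and it is bounded by stability. It is therefore constant on every ray $Q+tQ'$, $t\ge0$. This gives $D(Q)=D(Q+Q')=D(Q')$. Hence
$$\Phi(Q,\xi)=T(Q)+B(\xi)$$
with $T$ affine.

The set $W=\{T(Q)-T(Q'):Q,Q'\in\mathcal N_s\}$ is the image of the vector space $\mathcal N_s-\mathcal N_s$ under the linear part of $T$, so it is a subspace. Let $\pi$ be the quotient map by $\overline W$. Then $\Lambda(\xi)=\pi\Phi(Q,\xi)$ does not depend on $Q$, and
$$\|\Lambda(\xi)-\Lambda(\xi')\|=\inf_{Q,Q'\in\mathcal N_s}\|\Phi(Q,\xi)-\Phi(Q',\xi')\|.$$
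By stability, $\Lambda$ is bi-Lipschitz. For a signal with atoms, the required identity follows by replacing $Q_\nu$ with $Q_\nu+\varepsilon e$ and letting $\varepsilon\to0$. ∎

*Proof of the lower bound.* Write $k=2j+1$ and $Z_m=Z_\Phi(m,k)$. By Lemma 5.5, the set $\Lambda(\mathcal F)$ is convex. Moreover, the mass and shape of an average are obtained by averaging under $\Lambda$. For $\xi,\zeta\in\mathcal F$ and $0\le t\le1$, put
$$H_t(\xi,\zeta)=\Lambda^{-1}\big((1-t)\Lambda(\xi)+t\Lambda(\zeta)\big),\qquad\zeta_*=(1,\sigma_*).$$

Let $m\ge1$, and suppose $n=Z_{m+1}$ is finite. We claim that every average $\xi$ of $m$ points of $\mathcal F_k$ satisfies
$$Z\big(H_t(\xi,\zeta_*)\big)\le n-2j,\qquad0<t\le1.\tag{13}$$

Let $a$ be the left side, so that $a\le n$. Since $n\ge k$, the claim is clear if $j=0$ or $a=0$. Otherwise, consider the map $\zeta\mapsto H_t(\xi,\zeta)$. It is bi-Lipschitz, and it sends $\mathcal F_k$ into $\mathcal F_n$.

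Apply this map to the shapes of Lemma 5.3, each with mass one. We obtain $\binom Lj$ points of $\mathcal F_n$ within $C\varepsilon_L$ of $H_t(\xi,\zeta_*)$, with mutual distances at least $c\varepsilon_L$. The constants $c,C>0$ do not depend on $L$.

Now use Lemma 5.4 with $\varepsilon=c\varepsilon_L/3$, and cover the masses by $O(1)$ intervals of length $\varepsilon$. Each product set contains at most one of our points. Therefore
$$\binom Lj=O\big(L^{\lfloor(n-a)/2\rfloor}\big)\qquad(L\to\infty).$$
This forces $2j\le n-a$, which proves (13).

The sets $\mathcal E_l$ are closed, by Lemma 6.1. Letting $t\to0$ in (13) thus gives
$$Z_{m+1}\ge Z_m+2j.$$
This inequality also holds trivially if $Z_{m+1}=\infty$.

Finally, suppose $Z_2\le4j+1$. By (13) with $m=1$, we have $H_t(\xi,\zeta_*)\in\mathcal F_k$ for all $\xi\in\mathcal F_k$ and all $t\in[0,1]$. This homotopy contracts $\mathcal F_k$ to a point within itself. That is impossible, because $\mathcal F_k$ is homeomorphic to $(0,\infty)\times S^k$ by Lemma 6.1. Hence $Z_2\ge4j+2$, and for $m\ge2$,
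$$Z_m\ge4j+2+2j(m-2)=m(k-1)+2.\qquad∎$$

*Proof of the upper bound.* By (6), $\mathbb U_0$ is bi-Lipschitz from $\rho$ to $V_1$. The map $(Q,M,z)\mapsto(Q-\gamma b(z)e,M,z)$ and its inverse are Lipschitz, so $\mathbb U_\gamma$ is stable too.

If $Z(\nu_i)\le2j+1$, then by (7) the function $\psi_{\sigma_{\nu_i}}$ is a step function with at most $j$ jumps. A convex combination of $m$ of these has at most $mj$ jumps. By (7) again, the average has at most $2mj+2=m(k-1)+2$ sign changes. ∎

### 5.4. Proof of Theorem 3.3

If $Z_\Phi(2,k)\le k$, then the signals with at most $k$ sign changes have convex image, so they form a contractible space. The map $\nu\mapsto\sigma_\nu\,du$ retracts this space onto a copy of $\mathcal E_k$, which is a sphere by Lemma 6.1. This is impossible, and the lower bound follows.

For the construction, let $\mathcal B$ be the unit ball of $L^\infty(0,1)$ with the weak\* topology. We map $\mathcal B$ onto a convex set in such a way that every element of $\mathcal B\setminus\mathcal E$ becomes an extreme point.

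*Step 1: coordinates.* Let $p_1,p_2,\dots$ be the canonical moments of $\sigma\in\mathcal B$, as defined in the Appendix. Set
$$q_n=p_n^{1/n^2},\qquad w_1=1,\qquad y_n=q_nw_n,\qquad w_{n+1}=q_n(1-q_n)w_n.$$
After the sequence $(p_n)$ has ended, set $y_n=w_n=0$. Then $w_n>0$ exactly where $p_n$ is defined, and $0\le y_n\le w_n\le4^{1-n}$.

If $w_n$ is continuous on $\mathcal B$, then so are $y_n$ and $w_{n+1}$. Indeed, they are continuous where $w_n>0$ and bounded by $w_n$ everywhere. By induction, $y=(y_n):\mathcal B\to\ell^2$ is continuous.

Let $\phi(s,w)=s-s^2/w$ for $0\le s\le w$, with $\phi(0,0)=0$. This function is concave, and it is non-decreasing in $w$. By Lemma 6.2 and compactness, $y$ is a homeomorphism onto the set $\mathcal C$ of sequences for which the recursion
$$w_1=1,\qquad w_{n+1}=\phi(y_n,w_n)$$
satisfies $0\le y_n\le w_n$ at every step.

*Step 2: $\mathcal C$ is convex.* Let $y=(1-t)y'+ty''$ with $y',y''\in\mathcal C$ and $0<t<1$. Put $\bar w_n=(1-t)w_n'+tw_n''$, so that $0\le y_n\le\bar w_n$. We have $\bar w_1=w_1$. If $\bar w_n\le w_n$, then
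$$\bar w_{n+1}\le\phi(y_n,\bar w_n)\le\phi(y_n,w_n)=w_{n+1}.\tag{14}$$
By induction, $y\in\mathcal C$.

*Step 3: $y(\mathcal E)$ is convex.* Suppose the point $y$ of Step 2 equals $y(\sigma)$ with $\sigma\notin\mathcal E$. Then $0<q_n<1$ for all $n$, and $q_n\to1$ by Lemma 6.3. Put $\Delta_n=1-\bar w_n/w_n\in[0,1]$. From (14),
$$w_{n+1}-\bar w_{n+1}\ge y_n^2\Big(\frac1{\bar w_n}-\frac1{w_n}\Big)\ge q_n^2w_n\Delta_n,\qquad\text{so}\qquad\Delta_{n+1}\ge\frac{q_n}{1-q_n}\,\Delta_n.$$
The sequence $(\Delta_n)$ is bounded and $q_n\to1$, so all the $\Delta_n$ vanish.

If $w_n'=w_n''$, then both equal $w_n>0$. Equality in (14) and strict concavity of $\phi(\cdot,w_n)$ give $y_n'=y_n''$, and hence $w_{n+1}'=w_{n+1}''$. By induction, $y'=y''$. So $y(\mathcal E)$ is obtained from $\mathcal C$ by removing some extreme points, and it is convex.

*Step 4: the transform.* Define
$$\Phi(\nu)=\big(Q_\nu+\|y(\sigma_\nu)\|_{\ell^2}^2\,e,\ \|\nu\|,\ y(\sigma_\nu)\big)\in L^2(0,1)\times\mathbb R\times\ell^2.$$
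This is a linearizing transform on $\mathcal S$, by Lemma 5.1 and (1). Formula (8) holds with $\gamma=1$ and with $y$ and the $\ell^2$ norm in place of $\Psi$ and its norm. So the proof of Theorem 2.3 shows that the range is convex.

If $\sigma\in\mathcal E_k$, its canonical moments end at an index at most $k+1$, so $y_{k+2}(\sigma)=0$. This equation is preserved by averaging. Conversely, if $y_{k+2}(\sigma)=0$, then $p_{k+2}$ is undefined or zero, and so $\sigma\in\mathcal E_{k+1}$. Thus $Z_\Phi(m,k)\le k+1$ for every $m$. ∎

## 6. Appendix

We collect the facts about Markov's moment problem used above. The first two lemmas are classical in substance (see [10] and [8]), and we include the short proofs.

### 6.1. Moment bodies

For $\sigma\in\mathcal B$ put $c_n(\sigma)=\int_0^1\sigma(u)u^{n-1}\,du$ and $c^n=(c_1,\dots,c_n)$. The set $\mathcal M_n=c^n(\mathcal B)\subset\mathbb R^n$ is compact and convex. It has nonempty interior because the monomials are linearly independent.

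**Lemma 6.1.** *We have $c^n(\sigma)\in\partial\mathcal M_n$ exactly when $\sigma\in\mathcal E_{n-1}$. In that case no other element of $\mathcal B$ has the same first $n$ moments. Consequently, $\mathcal E_{n-1}$ is compact and homeomorphic to $S^{n-1}$.*

*Proof.* The point $c^n(\sigma)$ lies on the boundary exactly when $\sigma$ maximizes $\int\sigma q$ over $\mathcal B$ for some nonzero polynomial $q$ of degree less than $n$. The only maximizer is $\operatorname{sgn}q$. The signs of these polynomials are precisely the elements of $\mathcal E_{n-1}$.

So $\mathcal E_{n-1}$ is the preimage of $\partial\mathcal M_n$, and it is therefore compact. The continuous map $c^n$ sends it bijectively onto $\partial\mathcal M_n$, which is a sphere. ∎

### 6.2. Canonical moments

Suppose $n=1$ or $\sigma\notin\mathcal E_{n-2}$. In the second case, $c^{n-1}(\sigma)$ is interior to $\mathcal M_{n-1}$. Let $[c_n^-,c_n^+]$ be the fiber of $\mathcal M_n$ over $c^{n-1}(\sigma)$, or $\mathcal M_1$ itself when $n=1$.

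The endpoints are convex and concave functions of the base point. They are therefore continuous over the interior of $\mathcal M_{n-1}$, and they are distinct there because $\mathcal M_n$ has interior points. It follows that they are the only points of the fiber on $\partial\mathcal M_n$. Define
$$p_n(\sigma)=\frac{c_n(\sigma)-c_n^-}{c_n^+-c_n^-}\in[0,1].$$
This function is continuous on its open domain. There it takes a value in $\{0,1\}$ exactly when $\sigma\in\mathcal E_{n-1}$, and the sequence then ends at $n$.

**Lemma 6.2.** *The map $\sigma\mapsto(p_n)$ is a bijection from $\mathcal B$ onto the set consisting of all infinite sequences in $(0,1)$ and all finite sequences whose last term is $0$ or $1$ and whose other terms lie in $(0,1)$.*

*Proof.* Such a sequence determines successive points $c^n\in\mathcal M_n$. If it is finite, the last point lies on the boundary, and Lemma 6.1 gives a unique $\sigma$. If it is infinite, compactness of $\mathcal B$ gives an element with all these moments. This element is unique because polynomials are dense in $L^1(0,1)$. ∎

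**Lemma 6.3.** *If $\sigma\in\mathcal B\setminus\mathcal E$, then $p_n(\sigma)^{1/n^2}\to1$.*

*Proof.* Choose $\beta>0$ and a set $A$ of positive measure on which $|\sigma|\le1-\beta$. For a monic polynomial of degree $n-1$, the points within $|A|/(4n)$ of one of its complex roots have measure less than $|A|/2$. Its $L^1(A)$ norm is therefore at least
$$\kappa_n=\frac{|A|}2\Big(\frac{|A|}{4n}\Big)^{n-1}.$$
By the Hahn–Banach theorem, there is a function $h$ with $|h|\le1_A$, $c_1(h)=\dots=c_{n-1}(h)=0$ and $c_n(h)\ge\kappa_n$.

Since $\sigma-\beta h\in\mathcal B$, we have $c_n(\sigma)-c_n^-\ge\beta\kappa_n$. Also $c_n^+-c_n^-\le2$. Hence $1\ge p_n\ge\beta\kappa_n/2=\exp(-O(n\log n))$. ∎
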